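\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}

\newcommand{\E}{\mathbf{E}\,}
\DeclareMathOperator{\NPD}{NPD}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Universality of Densities Follows \\
from an Elementary Maximal Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  It is known from the work of D\k{e}bowski that a mixture of
  finite-alphabet universal measures over quantization levels is a
  universal density for any finite reference measure on a countably
  generated space. His proof invokes Barron's asymptotic equipartition
  theorem for densities. We give a short self-contained proof that
  needs no equipartition theorem, no martingale convergence, and no
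  conditioning on an infinite past. These tools are replaced by a
  maximal inequality, which follows from one recursion and the Jensen
  inequality. The only ergodic theorem used is Birkhoff's, for
  functions with finitely many values. The theorem is obtained at full
  strength, and the entropy rate may also be minus infinity.
  Asymptotic equipartition for finite reference measures comes out as
  a corollary.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

Suppose that we observe a stationary ergodic process whose blocks have
densities with respect to the powers of a reference measure $\mu$. A
density $R_\mu$, chosen without knowing the process, is called
universal if $-n^{-1}\log R_\mu(X_1,\ldots,X_n)$ tends to the
differential entropy rate $h_\mu$ whenever this rate is finite.

A natural candidate is obtained by quantizing the observations,
applying a universal measure for the resulting finite alphabet, and
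mixing over all quantization levels. This construction is due to
Ryabko \cite{Ryabko09}, who proved its universality for a restricted
class of processes. Suzuki \cite{Suzuki14} studied it for general
reference measures, with proofs written for memoryless sources.
D\k{e}bowski rediscovered it and called it the non-parametric
differential (NPD) density, after an estimator of Feutrill and Roughan
\cite{FeutrillRoughan21}; see \cite{Debowski23b} for the history. His
main result \cite[Theorem 5]{Debowski23} states that the NPD density is
universal whenever $\mu$ is finite and the space is countably
generated.

The almost sure part of this theorem consists of two bounds,
\begin{align}
  \label{Direct}
  \limsup_{n\to\infty}\,[-\log\NPD_\mu(X_1,\ldots,X_n)]/n&\le h_\mu,
  \\
  \label{Converse}
  \liminf_{n\to\infty}\,[-\log\NPD_\mu(X_1,\ldots,X_n)]/n&\ge h_\mu.
\end{align}
The direct bound (\ref{Direct}) can be checked one quantization level
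at a time. The converse bound (\ref{Converse}) is harder, since it
concerns all levels at once. In \cite{Debowski23}, it is deduced from
the Shannon-McMillan-Breiman (SMB) theorem for densities, due to Barron
\cite{Barron85} and Orey \cite{Orey85}, and most of the work lies in
that citation. Barron's proof constructs the conditional density given
the infinite past, dominates the logarithms of conditional densities by
a martingale inequality, and applies Breiman's extension of the ergodic
theorem. The sandwich proof of Algoet and Cover \cite{AlgoetCover88}
avoids the domination, but it still needs the infinite past and
martingale convergence.

In this paper, we prove (\ref{Converse}) directly. Let $\mu$ be a
probability measure. We show that for a stationary process, any sets
$B_n$ of strings of length $n$, and any $b>0$,
\begin{align}
  \label{MaximalIntro}
  b\,P\bigl((X_1,\ldots,X_n)\in B_n\text{ for some }n\bigr)
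  \le -h_\mu+\sum_{n=1}^\infty e^{bn}\mu^n(B_n).
\end{align}
If (\ref{Converse}) failed, ergodicity would supply some $b>-h_\mu$ and
sets $B_n$ for which the probability is one and the series is
arbitrarily small. This is the whole argument for the converse. It
uses neither an ergodic theorem nor conditional densities.

The ideas that we borrow are the following.
\begin{itemize}
\item Scanning a sample from the left and jumping over distinguished
  blocks is the device used by Katznelson and Weiss
  \cite{KatznelsonWeiss82} for ergodic theorems and by Ornstein and
  Weiss \cite{OrnsteinWeiss83} for the SMB theorem; see also
  \cite{Hochman09,Tal25}. Closest to our plan is the finite-alphabet
  argument of Ornstein and Shields \cite{OrnsteinShields90} presented
  in \cite[Section II.1]{Shields96}, where the almost sure coding
  converse is proved first and the SMB theorem is derived from it.
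  Kieffer \cite{Kieffer91} proved related converses for lossy coding.
  Our contribution is inequality (\ref{MaximalIntro}), which we have
  not found in the literature, and its use for densities. A single
  exponential moment takes the place of the packing and counting
  estimates, so the size of the alphabet plays no role.
\item For the direct bound and for the passage to expectations, we
  follow the route of \cite{Ryabko09,Debowski23}. We need one half of
  the classical approximation of divergence by finite partitions, cf.\
  \cite{Pinsker64} and \cite[Lemma 1]{Debowski23}. We prove this half
  where it is used, by the usual Fatou argument.
\end{itemize}

Section \ref{secPreliminaries} fixes the notation. Section
\ref{secMain} gives the complete proof of the theorem. In Section
\ref{secApplications}, the same converse is used to supply universal
measures for finite alphabets and to recover asymptotic equipartition.
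Section \ref{secConclusion} contains closing comments.

\section{Preliminaries}
\label{secPreliminaries}

This section recalls the setting of \cite{Debowski23}. Apart from basic
measure theory, we take for granted only the Birkhoff ergodic theorem
in this form: if $(Y_i)$ is a stationary ergodic process with finitely
many real values then $n^{-1}\sum_{i=1}^n Y_i\to\E Y_1$ almost surely.

\subsection{General setting}

Let $(\mathbb{X},\mathcal{X})$ be a countably generated measurable
space, and let $\mu$ be a measure on it with
$0<\mu(\mathbb{X})<\infty$. We denote the coordinates of
$\mathbb{X}^{\mathbb{Z}}$ by $X_i$ and write
$x_{j:k}:=(x_j,\ldots,x_k)$. Logarithms are natural.

Throughout, $P$ is a stationary probability measure on
$\mathbb{X}^{\mathbb{Z}}$ such that the law $P_n$ of $X_{1:n}$ has a
density $p_n$ with respect to $\mu^n$ for every $n$. Symbols $\E$ and
``a.s.'' refer to $P$. We put
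\begin{align}
  D_n:=\E\log p_n(X_{1:n})=\int p_n\log p_n\,d\mu^n,
  \qquad
  d:=\sup_{n\ge 1}\frac{D_n}{n}.
\end{align}
These quantities are well defined, possibly as $+\infty$, since
$t\log t\ge -1$. The entropy rate is $h_\mu:=-d$. The supremum is also
a limit, but we will not need this fact.

Recall that if $P$ is ergodic and $P(F)>0$ then the event
$\bigcup_{k\ge 0}T^{-k}F$, where $T$ is the shift, has probability one.
Indeed, it contains its own preimage, so it is invariant up to a null
set.

\subsection{Universal measures}

Let $R$ be the law of another process $X_1,X_2,\ldots$, not necessarily
stationary, whose initial blocks have densities $R_\mu(x_{1:n})$ with
respect to $\mu^n$.

\begin{definition}
  Measure $R$ is universal with respect to $\mu$ if, for every
  stationary ergodic $P$ as above with $|h_\mu|<\infty$,
  \begin{align}
    \label{UniAS}
    \lim_{n\to\infty}[-\log R_\mu(X_{1:n})]/n&=h_\mu\text{ a.s.},
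    \\
    \label{UniExp}
    \lim_{n\to\infty}\E[-\log R_\mu(X_{1:n})]/n&=h_\mu.
  \end{align}
  When only (\ref{UniAS}) is required, $R$ is called strongly
  universal.
\end{definition}
\noindent
\emph{Remark:} The definition in \cite{Debowski23} also lists
convergence in probability, which follows from (\ref{UniAS}).
Universality for a finite alphabet means that $\mu$ is the counting
measure. We then omit the subscript, and the entropy rate is
$h=\inf_k H(X_{1:k})/k$, where $H$ is the Shannon entropy.
\medskip

Dividing $\mu$ by a constant $c$ multiplies all densities on
$\mathbb{X}^n$ by $c^n$. Both sides of (\ref{UniAS}) and (\ref{UniExp})
are then shifted by $-\log c$. Hence \emph{we assume in all proofs that
$\mu(\mathbb{X})=1$}. In this case $D_n\ge 0$, since $t\log t\ge t-1$,
and so $d\ge 0$.

For any $\mu^n$-integrable function $g$ with $\inf g>0$, we have
\begin{align}
  \label{Jensen}
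  \E\log g(X_{1:n})\le D_n+\log\int g\,d\mu^n.
\end{align}
This is trivial if $D_n=\infty$. Otherwise it is the Jensen inequality,
$\E\log(g/p_n)\le\log\E(g/p_n)\le\log\int g\,d\mu^n$.

\section{Main results}
\label{secMain}

In this section, we define the NPD density, prove the maximal
inequality and the converse bound, and deduce universality.

\begin{definition}[NPD density \cite{Ryabko09,Debowski23}]
  \label{defiNPD}
  Let $\chi_0=\{\mathbb{X}\},\chi_1,\chi_2,\ldots$ be finite measurable
  partitions, each refining the previous one, which together generate
  $\mathcal{X}$. Write $x^l$ for the cell of $\chi_l$ containing $x$.
  Let $R^l$ be any strongly universal measure for the alphabet
  $\chi_l$, in which the $\mu$-null cells may be either kept or
  omitted. For weights $w_l>0$ with $\sum_{l\ge 0}w_l=1$, put
  \begin{align}
    \label{NPD}
    \NPD_\mu(x_{1:n}):=\sum_{l=0}^\infty w_l\,
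    \frac{R^l(x^l_{1:n})}{\prod_{i=1}^n\mu(x_i^l)},
  \end{align}
  where a fraction with a vanishing denominator is read as zero.
\end{definition}
\noindent
\emph{Remark:} If the null cells are omitted, or there are none, then
(\ref{NPD}) is the density of a probability measure, denoted $\NPD$. To
sample from it, draw $l$ with probability $w_l$, draw cells
$A_1,A_2,\ldots$ from $R^l$, and draw points independently from
$\mu(\cdot|A_1),\mu(\cdot|A_2),\ldots$. If null cells are kept, some
mass may be lost, which does not affect the limits proved below.
\medskip

The $l$-th fraction in (\ref{NPD}) integrates to the sum of $R^l$ over
strings of non-null cells, and the fraction for $l=0$ equals one. Thus
\begin{align}
  \label{Basic}
  \int\NPD_\mu\,d\mu^n\le 1,
  \qquad
  \NPD_\mu(x_{1:n})\ge w_0.
\end{align}

The key step is the following lemma, which does not require ergodicity.

\begin{lemma}[maximal inequality]
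  \label{theoMaximal}
  Let $\mu(\mathbb{X})=1$. Consider a number $b>0$ and measurable sets
  $B_n\subset\mathbb{X}^n$ such that
  $s:=\sum_{n\ge 1}e^{bn}\mu^n(B_n)<\infty$. Then
  \begin{align}
    b\,P(X_{1:n}\in B_n\text{ for some }n\ge 1)\le d+s.
  \end{align}
\end{lemma}
\begin{proof}
  Call a string marked if it belongs to one of the sets $B_n$. Let
  $C(x_{1:N})$ be the number of positions $i$ such that $x_{i:j}$ is
  marked for some $j$ with $i\le j\le N$. For the empty string, $C=0$.
  If $x_{1:N}$ has no marked prefix then $C(x_{1:N})=C(x_{2:N})$. If it
  has a marked prefix $x_{1:n}$ then we use the bound
  $C(x_{1:N})\le n+C(x_{n+1:N})$. In either case,
  \begin{align}
    \label{Recursion}
    e^{bC(x_{1:N})}\le e^{bC(x_{2:N})}
    +\sum_{n=1}^N e^{bn}\,\mathbf{1}\{x_{1:n}\in B_n\}\,
    e^{bC(x_{n+1:N})}.
  \end{align}
  Put $z_N:=\int e^{bC}d\mu^N$ and $z_0:=1$. Integrating
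  (\ref{Recursion}) against the product measure gives
  \begin{align}
    z_N\le z_{N-1}+\sum_{n=1}^N e^{bn}\mu^n(B_n)\,z_{N-n}
    \le(1+s)\max_{j<N}z_j.
  \end{align}
  By induction, $z_N\le(1+s)^N\le e^{sN}$. Stationarity and inequality
  (\ref{Jensen}) for $g=e^{bC}$ now yield
  \begin{align}
    b\sum_{j=1}^N P(X_{1:n}\in B_n\text{ for some }n\le j)
    =b\,\E C(X_{1:N})\le N(d+s).
  \end{align}
  The summands increase to the probability in the claim. Divide by $N$
  and let $N\to\infty$.
\end{proof}

For an ergodic source, the lemma implies that no sequence of densities
grows at an exponential rate greater than $d$.

\begin{lemma}[converse bound]
  \label{theoConverse}
  Let $\mu(\mathbb{X})=1$ and let $P$ be ergodic. For any measurable
  functions $q_n\ge 0$ with $\int q_n\,d\mu^n\le 1$, we have
  \begin{align}
    \limsup_{n\to\infty}\frac{1}{n}\log q_n(X_{1:n})\le d\text{ a.s.}
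  \end{align}
\end{lemma}
\begin{proof}
  Otherwise there are numbers $a>b>d\ge 0$ such that the upper limit
  exceeds $a$ with positive probability. By ergodicity, for almost
  every path there is a $k\ge 0$ such that
  $\limsup_{m} m^{-1}\log q_m(X_{k+1:k+m})>a$. Since $m/(k+m)\to 1$,
  almost every path satisfies $X_{1:n}\in B_n$ for infinitely many $n$,
  where
  \begin{align}
    B_n:=\bigl\{x_{1:n}: q_{n-k}(x_{k+1:n})>e^{an}
    \text{ for some }0\le k<n\bigr\}.
  \end{align}
  By the Markov inequality, $\mu^n(B_n)\le ne^{-an}$. Apply Lemma
  \ref{theoMaximal} to the sets $B_n$ for $n\ge M$ and to empty sets
  for $n<M$. We obtain
  \begin{align}
    b\le d+\sum_{n\ge M}ne^{-(a-b)n}.
  \end{align}
  Letting $M\to\infty$ gives $b\le d$, a contradiction.
\end{proof}

We can now prove \cite[Theorem 5]{Debowski23}. Finiteness of the
entropy rate is not needed.

\begin{theorem}
  \label{theoMain}
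  Let $\mu$ be a finite non-zero measure on a countably generated
  space. For any choices in Definition \ref{defiNPD} and every
  stationary ergodic $P$ with $P_n\ll\mu^n$ for all $n$, limits
  (\ref{UniAS}) and (\ref{UniExp}) hold for $R_\mu=\NPD_\mu$. In
  particular, $\NPD$ is universal with respect to $\mu$.
\end{theorem}
\begin{proof}
  Normalize $\mu$ and put $Z_n:=n^{-1}\log\NPD_\mu(X_{1:n})$. We have
  to show that $Z_n\to d$ a.s.\ and $\E Z_n\to d$. By (\ref{Basic}) and
  Lemma \ref{theoConverse}, we have $\limsup_n Z_n\le d$ a.s.

  For the opposite bound, fix $k\ge 1$ and $l\ge 0$. Identify a string
  of cells with their Cartesian product, and let
  $p_k^l(x_{1:k}):=P_k(x^l_{1:k})/\mu^k(x^l_{1:k})$, with $0/0:=0$. The
  process $(X_i^l)$ is stationary ergodic and avoids null cells a.s.
  Keep only the $l$-th term of (\ref{NPD}). The strong universality of
  $R^l$ and the Birkhoff theorem give, almost surely,
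  \begin{align}
    \liminf_{n\to\infty}Z_n
    &\ge\lim_{n\to\infty}\frac{1}{n}
      \Bigl[\log R^l(X^l_{1:n})-\sum_{i=1}^n\log\mu(X_i^l)\Bigr]
      \nonumber\\
    \label{Level}
    &\ge-\frac{H(X^l_{1:k})}{k}-\E\log\mu(X_1^l)
      =\frac{1}{k}\int p_k^l\log p_k^l\,d\mu^k.
  \end{align}
  Function $p_k^l$ is the average of $p_k$ over the product cells of
  level $l$. Such averaging is a contraction of $L^1(\mu^k)$ and fixes
  all step functions of level at most $l$. The step functions of all
  levels are dense in $L^1(\mu^k)$, as the partitions generate
  $\mathcal{X}$. Hence $p_k^l\to p_k$ in $L^1(\mu^k)$ as $l\to\infty$,
  and so almost everywhere along a subsequence. Since $t\log t\ge-1$,
  the Fatou lemma applied to (\ref{Level}) along this subsequence gives
  $\liminf_n Z_n\ge D_k/k$ a.s. As $k$ is arbitrary, $Z_n\to d$ a.s.

  Finally, $Z_n\ge\log w_0$ by (\ref{Basic}), so the Fatou lemma gives
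  $\liminf_n\E Z_n\ge d$. On the other hand, $\E Z_n\le D_n/n\le d$ by
  (\ref{Jensen}) and (\ref{Basic}).
\end{proof}

\section{Applications}
\label{secApplications}

The proof of Theorem \ref{theoMain} is complete. Here we observe that
two results which \cite{Debowski23} imports from the literature are
short consequences of the above arguments.

\subsection{Finite alphabet}

Definition \ref{defiNPD} takes the measures $R^l$ as given. Their
existence is classical. To keep the existence of universal densities
free of the SMB theorem as well, we check it for a variant of Ryabko's
mixture over Markov orders \cite{Ryabko84}.

\begin{proposition}
  \label{theoFinite}
  Every finite alphabet has a strongly universal measure.
\end{proposition}
\begin{proof}
  Let the alphabet have $K$ symbols. Consider the Markov measures of
  all orders $k\ge 0$ whose first $k$ symbols are uniformly distributed
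  and whose transition probabilities $\theta$ are positive rationals.
  They form a countable family. Let $R$ be their mixture with positive
  weights. For a stationary ergodic $P$, the Birkhoff theorem gives,
  for all $k$ and $\theta$,
  \begin{align}
    \limsup_{n\to\infty}\,[-\log R(X_{1:n})]/n
    \le\E[-\log\theta(X_{k+1}|X_{1:k})]\text{ a.s.}
  \end{align}
  As $\theta$ approaches the true conditional probabilities, the right
  side tends to $H(X_{k+1}|X_{1:k})$. Averaging over $k=0,\ldots,m-1$
  bounds the left side by $H(X_{1:m})/m$ for every $m$, and hence by
  $h$. The matching lower bound is Lemma \ref{theoConverse} for the
  uniform distribution $\mu$ and $q_n(x_{1:n})=K^nR(x_{1:n})$, in which
  case $d=\log K-h$.
\end{proof}

Every countably generated space has partitions as in Definition
\ref{defiNPD}: let $\chi_l$ be generated by the first $l$ generators.
Applying Proposition \ref{theoFinite} to the alphabets of non-null
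cells and then Theorem \ref{theoMain}, we obtain a universal measure
for each finite reference measure.

\subsection{Asymptotic equipartition}

Next we recover the case of the theorem of
\cite{Barron85,Orey85,AlgoetCover88} on which the proof of
\cite[Theorem 5]{Debowski23} rests.

\begin{proposition}
  Under the assumptions of Theorem \ref{theoMain},
  \begin{align}
    \lim_{n\to\infty}[-\log p_n(X_{1:n})]/n=h_\mu\text{ a.s.}
  \end{align}
\end{proposition}
\begin{proof}
  Lemma \ref{theoConverse} for $q_n=p_n$ gives
  $\limsup_n n^{-1}\log p_n(X_{1:n})\le d$ a.s. The ratio
  $\NPD_\mu(X_{1:n})/p_n(X_{1:n})$ has expectation at most one. By the
  Markov inequality and the Borel-Cantelli lemma, it is almost surely
  at most $n^2$ for all large $n$. Theorem \ref{theoMain} thus yields
  $\liminf_n n^{-1}\log p_n(X_{1:n})\ge d$ a.s.
\end{proof}

\section{Conclusion}
\label{secConclusion}

We have proved the universality of the NPD density in the full
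generality of \cite{Debowski23}, for arbitrary generating partitions,
finite-alphabet universal measures, and positive weights. The hard half
of the theorem has been reduced to recursion (\ref{Recursion}), the
inequalities of Jensen and Markov, and the definition of ergodicity.
Asymptotic equipartition is now a consequence of the proof instead of
its starting point.

The recursion also shows where the assumptions on the reference measure
enter. Finite mass lets us skip a symbol at no cost, and the product
form lets us integrate over a marked block separately from the rest of
the string. The equipartition theorems of \cite{Barron85,AlgoetCover88}
cover more general reference measures, including Markov ones. These
are not needed for Theorem \ref{theoMain}, and we have not treated them
here.

\end{document}
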